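# The Price of Learning the Metric in Nonparametric Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of not knowing the metric in online Lipschitz regression. Suppose the instances have dimension $k\ge2$ in some Mahalanobis metric. If the metric is given, the minimax regret is $T^{1-1/k}$. We show that if it must be learned and the ambient dimension $d$ is large, the minimax regret is $T^{1-1/(k+2)}$, so learning the metric costs exactly two dimensions. In particular, no learner can match the data-dependent guarantee of the fixed-metric algorithm of Kuzborskij and Cesa-Bianchi for all metrics at once. We prove matching upper and lower bounds for every $d$, every $k$ and every spectrum, in terms of a truncated trace of the metric. For an arbitrary unknown norm, the regret is multiplied by $d^{1/(k+2)}$ until the two extra dimensions are reached. We also find the corresponding rates for i.i.d. data.

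## 1 Introduction

Online regression is played in $T$ rounds. In round $t$ the learner receives a point $x_t$ of the Euclidean unit ball $\mathcal X\subset\mathbb R^d$, predicts $\hat y_t\in[0,1]$, and then sees a label $y_t\in[0,1]$. Its regret against $f:\mathcal X\to[0,1]$ is
$$R_T(f)=\sum_{t=1}^T\Big((\hat y_t-y_t)^2-(f(x_t)-y_t)^2\Big).$$

Kuzborskij and Cesa-Bianchi [11] showed that a good Mahalanobis metric reduces the regret. Given a matrix $M$ of unit spectral radius, their algorithm covers the observed instances with $M$-balls. With radius $\varepsilon$, their analysis bounds the regret by a quantity of order (ignoring logarithms)
$$N+L\varepsilon T. \tag{1}$$
Here $N$ is the covering number of the instances at scale $\varepsilon$ and $L$ is the Lipschitz constant of $f$, both measured in $\|\cdot\|_M$. Replacing the instances by the whole ball leads to their spectral bound
$$\Big(\sqrt{\det\nolimits_\kappa(M)}+L\Big)T^{\frac{\rho}{1+\rho}}. \tag{2}$$
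The effective rank $\rho$ is the least integer for which the number $\kappa$ of eigenvalues of size at least $T^{-2/(1+\rho)}$ satisfies $\kappa\le\rho$, and $\det_\kappa$ is the product of these eigenvalues. For i.i.d. data and fixed $d$, they also obtain a weaker form of (2) while estimating the metric.

Bound (1) can be far smaller than (2). If the data fall into many groups, each with its own relevant direction, a good $M$ has high rank even though the instances may have small dimension $k$ in $\|\cdot\|_M$. Then (2) can be vacuous while (1) gives $T^{k/(k+1)}$. We ask how much of these guarantees survives when $M$ is not given.

We construct one learner whose regret, on every sequence and simultaneously for all $M$, $\varepsilon$ and $L\le T$, is of order
$$N+L\varepsilon T+\min\Big\{d,\;L\sqrt{T\operatorname{tr}_N(M)}\Big\}, \tag{3}$$
where the *truncated trace* $\operatorname{tr}_N(M)$ is the sum of the $N$ largest eigenvalues. This implies (2) for all $M$ at once. Our main result shows that (1) cannot be retained. For every spectrum, the complexity of the problem at scale $\varepsilon$ (with $L=1$) rises from $N$ to
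$$N+\min\big\{d,\;\operatorname{tr}_N(M)/\varepsilon^2\big\}.$$
If only the spectral radius is constrained and $d\ge T$, every learner has regret of order $T^{(k+1)/(k+2)}$, polynomially more than (1).

We then allow any norm dominated by the Euclidean one. The table gives the minimax regret, up to logarithmic factors, for $L=1$ and $2\le k\le d$.

| Metric | Arbitrary sequences | I.i.d. data |
|---|---|---|
| Known | $T^{1-\frac1k}$ | $T^{\frac k{k+2}}$ |
| Unknown $M\preceq I$ | $T^{1-\frac1k}+\min\{d,\ d^{\frac k{2k+4}}\sqrt T,\ T^{1-\frac1{k+2}}\}$ | $T^{\frac k{k+2}}+\min\{d,\ T^{\frac{k+2}{k+4}}\}$ |
| Unknown norm | $\min\{d^{\frac1{k+2}}T^{1-\frac1k},\ T^{1-\frac1{k+2}}\}$ | $\min\{d+d^{\frac{2k}{(k+2)^2}}T^{\frac k{k+2}},\ T^{\frac{k+2}{k+4}}\}$ |

Decaying spectra interpolate between the first two rows. If the $i$-th eigenvalue is at most $i^{-a}$ with $0\le a<1$, $k\ge2$ is fixed and $d\ge T$, the rates are those of a known metric of dimension $\max\{k,(1-a)k+2\}$. Learning the metric is then free exactly when $a\ge2/k$.

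The lower bounds place a separate linear classification problem above each node of a $k$-dimensional grid. The metric contains the solutions of all these problems, and it collapses the instances above each node into two tight groups. A learner without the metric has to solve the problems one by one.

The upper bounds never recover the metric. We show that a few linear functionals suffice to tell distant instances apart, and we describe them by the corrections made to a Perceptron. The exponent of $d$ for general norms needs one more idea. Covering the data at a scale finer than the target accuracy produces an ellipsoid in which all the functionals are short, and hence cheap to describe.

## 2 Related works

Online regression by covering the instances goes back to Hazan and Megiddo [8]. Minimax rates for a given metric follow from [14], and explicit chaining algorithms appear in [4, 6]. Adaptation to the intrinsic dimension of the data is studied in [7, 10], and adaptation to local dimension and smoothness in [12]. In these works the learner can compute the metric in which dimension is measured.

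For a learned metric, the closest work is [11], whose bounds use the spectrum and not the dimension of the data. Its stochastic theorem has constants exponential in $d$, so it is consistent with our lower bounds. In the batch setting, Verma and Branson [15] bound the sample complexity of learning a metric and a classifier in terms of $d^2$ and the fat-shattering dimension of the classifiers, with refinements based on the Frobenius norm. Magen and Shamir [13] show that Lipschitz functions of a linear map of Frobenius norm $B$ have sample complexity $\exp\widetilde\Theta(B^2/\varepsilon^2)$. One of their constructions, like ours, combines a known part of the map with a hidden part encoding the labels. There the embedded points are pairwise separated, whereas we need them to have a much smaller covering number than cardinality.

Our upper bounds borrow several tools. Naming an expert by its mistakes is due to Ben-David, Pál and Shalev-Shwartz [2]. We also use a variant of the second-order Perceptron [3], Gaussian projections in the spirit of [9], the girth argument for greedy spanners [1], and the chaining scheme of [6].

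**Preliminaries and notation.** The horizon $T\ge2$ is known, and $\Lambda=\lceil\log_2T\rceil$. We write $A\lesssim B$ if $A\le C\Lambda^CB$ for an absolute constant $C$, and $A\approx B$ if this holds in both directions. No dependence on $d$, $k$ or the spectrum is hidden.

Norms may vanish on nonzero vectors, and $\|u\|_M=\sqrt{u^\top Mu}$ for positive semidefinite $M$. For $\lambda_1\ge\dots\ge\lambda_d\ge0$ we put $\lambda_i=0$ when $i>d$, and $\operatorname{tr}_n(\lambda)=\sum_{i\le n}\lambda_i$. For a set and a norm, $N(r)$ is the least number of parts of diameter at most $r$ into which the set can be split. By default the set is $\{x_1,\dots,x_T\}$.

**Definition 1 (Dimension and minimax regret).** A set has *dimension $k$* in a norm if $N(r)\le(2/r)^k$ for all $0<r\le1$. Here $k$ is a positive integer, or $k=\infty$, which imposes no condition.

For a family $\mathcal N$ of norms, $V_T(\mathcal N,k)$ is the minimax expected regret when the environment chooses a norm in $\mathcal N$, a data sequence whose instances have dimension $k$ in it, and a comparator $f$ that is 1-Lipschitz in it. The norm is not revealed. We define $V_T^{\rm iid}(\mathcal N,k)$ in the same way for i.i.d. examples, where the support of $x_t$ has dimension $k$ and $f(x)=\mathbb E[y_t\mid x_t=x]$.

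For nonincreasing $D:(0,1]\to[1,\infty]$ let
$$\Phi_T(D)=\sup_{0<\varepsilon\le1}\min\Big\{D(\varepsilon),\ \varepsilon\sqrt{TD(\varepsilon)},\ \varepsilon T\Big\},\qquad \Psi_T(D)=\sup_{0<\varepsilon\le1}\min\big\{D(\varepsilon),\ \varepsilon^2T\big\}.$$
Both are monotone and subadditive in $D$, and are unchanged if $D$ is truncated at $T$. For $a,b\ge1$, replacing $D(\varepsilon)$ by $aD(\varepsilon/b)$ multiplies them by at most $ab^2$. Restricting $\varepsilon$ to powers of $1/2$ loses a factor of at most 4.

## 3 Online nonparametric learning with advice

Our learner aggregates a family of experts, one for each binary string. An expert sees the instances but not the labels, and reads its string as advice.

> **Algorithm 1: the expert named by a string**
>
> **Input:** an integer $j\ge0$ in unary, and a list of messages, each addressed to a round.
>
> Start with $\Sigma=\beta I$ where $\beta=2^{2-j}$, with $\theta_1=\dots=\theta_{2T}=0$, and with no centers. In round $t$:
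>
> 1. Observe $x_t$ and execute the messages addressed to $t$. They have three types, in which $s\le t$:
>    - *center$(v)$*: make $t$ a center with value $v\in\{0,\frac1{2T},\dots,1\}$;
>    - *stretch$(s)$*: add $(x_t-x_s)(x_t-x_s)^\top$ to $\Sigma$;
>    - *correct$(s,i,\pm)$*: add $\pm(x_t-x_s)$ to $\theta_i$.
> 2. Let $\hat w_i=\Sigma^{-1}\theta_i$. Call a center $s$ a *candidate* if $\|x_t-x_s\|_{\Sigma^{-1}}\le1$.
> 3. Predict the value of the earliest candidate $s$ with $|\hat w_i^\top(x_t-x_s)|\le2$ for all $i$. If there is none, predict $1/2$.

Each message takes $O(\Lambda)$ bits, and a malformed string always predicts $1/2$. Given the instances, let $H_f(\varepsilon)$ be the length of the shortest string whose expert predicts within $\varepsilon$ of $f(x_t)$ in every round. The string may depend on the entire instance sequence.

**Lemma 1 (Length of the advice).** *Let $1/T\le\varepsilon\le1$ and $0<\eta\le1$. Split the rounds into $n$ clusters, and let $c(t)$ be the first round in the cluster of $t$. Suppose that vectors $w_1,\dots,w_p$, with $p\le2T$, satisfy:*

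*(a) $|w_i^\top(x_t-x_{c(t)})|\le\eta$ for all $i$ and $t$;*

*(b) for all $s,t$, if $|w_i^\top(x_t-x_s)|\le3$ for every $i$, then $|f(x_t)-f(x_s)|\le\varepsilon/2$.*

*With $S=\sum_i\|w_i\|_2^2$, we then have*
$$H_f(\varepsilon)\lesssim n+\min\big\{S,\ d(1+p\eta^2)\log_2(T+S)\big\}.$$

*Proof.* Fix $j$ and write the messages for round $t$ as follows.

- If $c(t)=t$, make $t$ a center whose value is within $\varepsilon/2$ of $f(x_t)$.
- If $c(t)$ is not a candidate, send *stretch$(c(t))$*. It becomes a candidate because $z^\top(\Sigma+zz^\top)^{-1}z\le1$ for every $z$.
- As long as some candidate $s$ and some $i\le p$ have $|(w_i-\hat w_i)^\top(x_t-x_s)|>1$, send *correct$(s,i,\pm)$* with the sign of $(w_i-\hat w_i)^\top(x_t-x_s)$.

The stretches do not depend on the corrections. Let $q$ be their number. Each stretch more than doubles $\det\Sigma$, and always $\Sigma\preceq(\beta+4T)I$. Hence $q\le d\log_2(1+4T/\beta)$. If $j=0$, every center is a candidate and $q=0$.

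To count corrections, consider $P_i=\theta_i^\top\Sigma^{-1}\theta_i-2w_i^\top\theta_i$. It starts at zero, and a stretch cannot increase it. A correction of $\theta_i$ along $u=x_t-x_s$ changes it by
$$-2|(w_i-\hat w_i)^\top u|+u^\top\Sigma^{-1}u<-1.$$
Completing the square and using (a) gives
$$P_i\ge-w_i^\top\Sigma w_i\ge-\beta\|w_i\|_2^2-q\eta^2.$$
So the procedure terminates, after at most $\beta S+pq\eta^2$ corrections in total.

After the messages of round $t$, the center $c(t)$ passes the test in step 3, by (a). Any candidate $s$ that passes has $|w_i^\top(x_t-x_s)|\le3$ for all $i\le p$. By (b), the prediction is within $\varepsilon$ of $f(x_t)$.

The string has length $O\big(j+\Lambda(n+q+\beta S+pq\eta^2)\big)$. The choices $j=0$ and $j=\lceil\log_2(1+S)\rceil$ give the two bounds. ∎

The next two lemmas convert complexity bounds into regret bounds. They follow standard arguments, given in Appendix A.

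**Lemma 2 (Aggregation).** *There is a learner with the following properties, for all $f$ and all nonincreasing $D\ge1$ at once. If $H_f\le D$ on $[1/T,1]$, then $R_T(f)\lesssim\Phi_T(D)$. If the data are i.i.d. with regression function $f$ and this condition holds almost surely, then $\mathbb ER_T(f)\lesssim\Psi_T(D)$.*

This one learner attains the upper bounds in both of our theorems.

For the lower bounds, fix $\mathcal N$ and $k$. Call a finite set $Z\subset\mathcal X$ *$\gamma$-shattered* if, for every assignment of signs to $Z$, there is a norm in $\mathcal N$ in which $Z$ has dimension $k$ and points of opposite sign are at distance at least $\gamma$.

**Lemma 3 (Shattering).** *If $Z$ is $\gamma$-shattered and $\gamma\le1$, then*
$$V_T(\mathcal N,k)\ge\tfrac1{16}\min\big\{|Z|,\ \gamma\sqrt{T|Z|},\ \gamma T\big\},\qquad V_T^{\rm iid}(\mathcal N,k)\ge\tfrac1{256}\min\big\{|Z|,\ \gamma^2T\big\}.$$

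## 4 Learning a Mahalanobis metric

Fix $1=\lambda_1\ge\dots\ge\lambda_d\ge0$. Let $\mathcal M(\lambda)$ be the family of norms $\|\cdot\|_M$ such that, for every $i$, the $i$-th largest eigenvalue of $M$ is at most $\lambda_i$.

**Theorem 1 (Regret with an unknown metric).** *For any $T,d,k,\lambda$, let*
$$n(\varepsilon)=\min\Big\{\varepsilon^{-k},\ \prod_{i=1}^d\max\Big\{1,\frac{\sqrt{\lambda_i}}\varepsilon\Big\}\Big\},\qquad D(\varepsilon)=n(\varepsilon)+\min\Big\{d,\ \frac{\operatorname{tr}_{n(\varepsilon)}(\lambda)}{\varepsilon^2}\Big\}.$$
*Then $V_T(\mathcal M(\lambda),k)\approx\Phi_T(D)$ and $V_T^{\rm iid}(\mathcal M(\lambda),k)\approx\Psi_T(D)$.*

We begin with three lemmas. The first explains the truncated trace: only the span of the cluster centers matters.

**Lemma 4 (Advice for a Mahalanobis metric).** *Let $M\preceq T^2I$ and let $f$ be 1-Lipschitz in $\|\cdot\|_M$. For $1/T\le\varepsilon\le1$ and $r=\varepsilon/(40\Lambda)$,*
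$$H_f(\varepsilon)\lesssim N(r)+\min\big\{d,\ \operatorname{tr}_{N(r)}(M)/r^2\big\}.$$

*Proof.* Split the instances into $n=N(r)\le T$ clusters of diameter at most $r$. Let $P$ be the orthogonal projection onto the span of the $n$ vectors $M^{1/2}x_{c(t)}$, and let $B=PM^{1/2}$. Since $P$ has rank at most $n$, we have $\|B\|_F^2=\operatorname{tr}(PM)\le\operatorname{tr}_n(M)$. Every $M^{1/2}x_t$ is within $r$ of the range of $P$, so
$$\|B(x_t-x_s)\|_2\le\|x_t-x_s\|_M\le\|B(x_t-x_s)\|_2+2r. \tag{4}$$

Draw $p=2\Lambda+2\le2T$ independent standard Gaussian vectors $g_i$. Each of the following events fails with probability at most $1/4$.

1. $|g_i^\top B(x_t-x_{c(t)})|\le3\Lambda r$ for all $i,t$. The failure probability is at most $2pTe^{-9\Lambda^2/2}$.
2. $\max_i|g_i^\top B(x_t-x_s)|\ge\frac12\|B(x_t-x_s)\|_2$ for all $s,t$. A standard normal variable lies in $[-\frac12,\frac12]$ with probability less than $1/2$, so the failure probability is at most $T^22^{-p}$.
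3. $\sum_i\|B^\top g_i\|_2^2\le4p\operatorname{tr}_n(M)$. This is Markov's inequality.

Fix an outcome in which all three hold, and set $w_i=B^\top g_i/(3\Lambda r)$. The first event gives condition (a) of Lemma 1 with $\eta=1$. If $|w_i^\top(x_t-x_s)|\le3$ for all $i$, the second event and (4) give $\|x_t-x_s\|_M\le18\Lambda r+2r\le\varepsilon/2$, which implies (b). The third event gives $S\le2\operatorname{tr}_n(M)/r^2$, which is at most polynomial in $T$. Now apply Lemma 1. ∎

**Lemma 5 (Ellipsoid covering; cf. [11, Lemma 2]).** *In any norm of $\mathcal M(\lambda)$, every subset of $\mathcal X$ has $N(12\varepsilon)\le\prod_i\max\{1,\sqrt{\lambda_i}/\varepsilon\}$.*

*Proof.* The set $M^{1/2}\mathcal X$ lies in an ellipsoid with semi-axes $\sqrt{\lambda_i}$. Let $E$ be its section along the semi-axes of length at least $2\varepsilon$. Every point of the ellipsoid is within $2\varepsilon$ of $E$. Take a maximal $4\varepsilon$-separated subset of $E$. Within the span of $E$, the open balls of radius $2\varepsilon$ around its points are disjoint and lie in $2E$. Comparing volumes bounds their number by the stated product. The balls of radius $6\varepsilon$ with the same centers cover the ellipsoid. ∎

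**Lemma 6 (A grid).** *Let $\varepsilon=2^{-l}$ for an integer $l\ge0$, and let $\gamma=\varepsilon/(4\sqrt\Lambda)$. There are $\nu\le\min\{d,\Lambda\}$ and a set $\Gamma$ in the Euclidean ball of radius $1/2$ of $\mathbb R^\nu$ with*
$$\min\{n(\varepsilon),T\}\le|\Gamma|\le\min\{\varepsilon^{-k},2^\Lambda\}.$$
*In the norm $(\sum_{i\le\nu}\lambda_iu_i^2)^{1/2}$, its points are at least $\gamma$ apart, and for each $r\in[\varepsilon,1]$ it splits into at most $(2/r)^k$ parts of diameter at most $r/4$.*

*Proof.* Let $b=\lceil\log_2\min\{n(\varepsilon),T\}\rceil\le\min\{kl,\Lambda\}$. The integers $\bar b_i=\lceil\log_2\max\{1,\sqrt{\lambda_i}/\varepsilon\}\rceil$ are nonincreasing, are at most $l$, and have sum at least $b$. So we can write $b=b_1+\dots+b_\nu$ with $1\le b_i\le\bar b_i$. Define
$$\Gamma=\big\{(\gamma a_i/\sqrt{\lambda_i})_{i\le\nu}:\ a_i\in\{0,\dots,2^{b_i}-1\}\big\}.$$
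This set has $2^b$ points, at least $\gamma$ apart. Each coordinate is at most $2\gamma/\varepsilon=1/(2\sqrt\Lambda)$, which gives the Euclidean bound. If $b=0$ or $k=\infty$, nothing more is needed.

Otherwise, given $r$, choose $j\le l$ with $2^j\varepsilon\le r<2^{j+1}\varepsilon$. Cut $\Gamma$ into boxes with at most $2^j$ nodes per side. Each has diameter at most $2^j\gamma\sqrt\nu\le r/4$. There are $2^{\phi(j)}$ boxes, where $\phi(j)=\sum_i(b_i-j)_+$. The function $\phi$ is convex, with $\phi(0)\le kl$ and $\phi(l)=0$. Therefore $2^{\phi(j)}\le2^{k(l-j)}\le(2/r)^k$. ∎

*Proof of Theorem 1.* **Upper bounds.** The dimension condition and Lemma 5 give $N(r)\le n(r/12)$ for $r\le1$. Lemma 4 then gives $H_f(\varepsilon)\lesssim D(\varepsilon/(480\Lambda))$, and we apply Lemma 2.

**Lower bounds.** Take $\varepsilon,\gamma,\nu$ and $\Gamma=\{c_1,\dots,c_K\}$ from Lemma 6, placed in the first $\nu$ coordinates. By Lemma 3, it suffices to find a $\gamma$-shattered set of size at least $\min\{D(\varepsilon),T\}/(5\Lambda)$.

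For $\nu<i\le K$, choose disjoint sets $I_i\subset\{\nu+1,\dots,d\}$ with $|I_i|\le\lambda_i/\varepsilon^2$ and the largest possible total size. Let $I_i=\emptyset$ for $i\le\nu$. The points *above* $c_i$ are $c_i+e_j/2$ for $j\in I_i$, or $c_i$ alone if $I_i$ is empty. Let $Z\subset\mathcal X$ consist of all these points. Then
$$|Z|\ge\max\big\{K,\ \min\{d-\nu,m\}\big\},\qquad m=\sum_{\nu<i\le K}\lfloor\lambda_i/\varepsilon^2\rfloor. \tag{5}$$

Given signs on $Z$, write $\sigma_j$ for the sign of $c_i+e_j/2$ and define
$$w_i=\gamma\sum_{j\in I_i}\sigma_je_j,\qquad \|u\|_M^2=\sum_{i\le\nu}\lambda_iu_i^2+\sum_{\nu<i\le K}(w_i^\top u)^2.$$
The $w_i$ are orthogonal to each other and to the first $\nu$ axes, and $\|w_i\|_2^2\le\lambda_i$. So this norm belongs to $\mathcal M(\lambda)$.

Points above different nodes are at least $\gamma$ apart. Two points above the same node are at distance $\gamma$ if their signs differ, and at distance zero otherwise.

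To check the dimension, note that the second sum increases any distance in $Z$ by at most $\gamma\le\varepsilon/4$. For $r\in[\varepsilon,1]$, the partition of Lemma 6 therefore lifts to a partition of $Z$ with diameters at most $r/2$. For $r<\varepsilon$, grouping by node and sign gives at most $2K\le(2/r)^k$ parts of diameter zero. Thus $Z$ is $\gamma$-shattered.

The same construction with $\nu=0$ and a single node gives a $\gamma$-shattered set $Z_0$ of size $\min\{d,\varepsilon^{-2}\}$.

If $n(\varepsilon)>T$, then $|Z|\ge T$ and we are done. Otherwise $n(\varepsilon)\le K$, so $\operatorname{tr}_{n(\varepsilon)}(\lambda)/\varepsilon^2\le\nu/\varepsilon^2+m+K$. By (5),
$$D(\varepsilon)\le2K+\nu|Z_0|+\min\{d,m\}\le3|Z|+2\Lambda|Z_0|.$$
One of $Z$ and $Z_0$ has the required size. ∎

Degenerate metrics are not essential when $\lambda_d>0$. The parts above have diameter at most $r/2$, and singletons can be used for $r\le1/|Z|$. So the proof also works, with margin $\gamma/2$, for $(1-\xi)M+\xi\lambda_dI$ and small enough $\xi>0$.

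**Corollary 1 (All metrics at once).** *On every sequence, the learner of Lemma 2 satisfies (3) and (2), up to the factors hidden in $\lesssim$, for every $M$ of unit spectral radius and every $f$ with Lipschitz constant $L\le T$. In (3), $\varepsilon>0$ is arbitrary and $N=N(\varepsilon)$.*

*Proof.* Apply Lemma 4 to $L^2M$. For accuracies $\delta\in[1/T,1]$ with $\delta\ge40\Lambda L\varepsilon$, it gives
$$H_f(\delta)\lesssim N+\min\{d,\ L^2\operatorname{tr}_N(M)/\delta^2\}.$$
Using the bound $+\infty$ for $\delta<40\Lambda L\varepsilon$, Lemma 2 and subadditivity yield (3).

For (2), let $\alpha=T^{-1/(1+\rho)}$ and $\varepsilon=12\alpha$. By Lemma 5, applied to the eigenvalues $\lambda_i$ of $M$,
$$N\le\prod_i\max\{1,\sqrt{\lambda_i}/\alpha\}=\sqrt{\det\nolimits_\kappa(M)}\,\alpha^{-\kappa}\le\sqrt{\det\nolimits_\kappa(M)}\,\alpha T.$$
The product is at most $T$, so at most $\Lambda$ eigenvalues exceed $4\alpha^2$. Hence $\sqrt{T\operatorname{tr}_N(M)}\le\sqrt{T\Lambda}+2\alpha T\lesssim\alpha T$, since $\rho\ge1$. Substitute into (3). ∎

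## 5 Learning an arbitrary norm

Let $\mathcal A_d$ be the family of all norms on $\mathbb R^d$ with $\|u\|\le\|u\|_2$.

**Theorem 2 (Regret with an unknown norm).** *For $1\le k\le d$, let*
$$D(\varepsilon)=\min\Big\{\varepsilon^{-k-2},\ d+d^{\frac k{k+2}}\varepsilon^{-k}\Big\}.$$
*Then $V_T(\mathcal A_d,k)\approx\Phi_T(D)$ and $V_T^{\rm iid}(\mathcal A_d,k)\approx\Psi_T(D)$.*

Gaussian projections are no longer available. Using one functional for each pair of clusters would double the exponent $k$. The next lemma shows that linearly many functionals suffice.

**Lemma 7 (Few functionals separate distant instances).** *For any norm and any $r>0$, there are $p<2N(r)$ vectors $w_i$ such that $|w_i^\top u|\le\|u\|/r$ for all $u$, and*
$$|w_i^\top(x_t-x_s)|\le3\ \text{ for all } i\quad\Longrightarrow\quad\|x_t-x_s\|\le20\Lambda r.$$

*Proof.* Split the instances into $n=N(r)\le T$ clusters of diameter at most $r$, and regard the clusters as vertices of a multigraph. As long as some pair $(s,t)$ violates the implication, add a vector $w$ such that
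$$|w^\top u|\le\|u\|/r\ \text{ for all }u,\qquad w^\top(x_t-x_s)=\|x_t-x_s\|/r>20\Lambda.$$
It exists by the Hahn–Banach theorem. Also add an edge between the clusters of $s$ and $t$. No pair is chosen twice, so the process stops.

Consider a cycle with $j$ edges, counting loops and parallel edges as cycles. Let $w$ be the vector of its earliest edge. The difference $x_t-x_s$ of that edge is a signed sum of the $j-1$ differences of the other edges and of $j$ differences within clusters. On the former, $w$ has absolute value at most 3, because those pairs were chosen after $w$. On the latter it has absolute value at most 1. Hence $20\Lambda<4j$, and every cycle has more than $5\Lambda$ edges.

Suppose there are at least $2n$ edges. Repeatedly deleting vertices of degree at most 2 then leaves a nonempty graph of minimum degree at least 3. Since there are no short cycles, the non-backtracking walks of length $\Lambda$ from one of its vertices have distinct endpoints. There are at least $3\cdot2^{\Lambda-1}>T\ge n$ such walks, a contradiction. ∎

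*Proof of Theorem 2.* **Upper bounds.** Let $r=\varepsilon/(40\Lambda)$ and take the vectors of Lemma 7. They satisfy condition (b) of Lemma 1. Also $p\le2\min\{T,(2/r)^k\}$ and $S\le p/r^2$.

For any $\eta\le1$, condition (a) holds for a partition into $N(\eta r)\le\eta^{-k}(2/r)^k$ clusters of diameter at most $\eta r$. The number of functionals does not change when we use this finer scale. With $\eta=1$, the first bound of Lemma 1 gives $H_f(\varepsilon)\lesssim(2/r)^{k+2}$. The second bound gives
$$H_f(\varepsilon)\lesssim d+\big(\eta^{-k}+d\eta^2\big)(2/r)^k.$$
For $\eta=d^{-1/(k+2)}$, both terms in parentheses equal $d^{k/(k+2)}$. Thus $H_f(\varepsilon)\lesssim D(r/2)$, and Lemma 2 applies.

**Lower bounds.** We have $\max\{D_1,D_2\}\le D\le D_1+D_2$, where
$$D_1(\varepsilon)=\min\{d,\ \varepsilon^{-k-2}\},\qquad D_2(\varepsilon)=\varepsilon^{-k}\min\{\varepsilon^{-2},\ d^{k/(k+2)}\}. \tag{6}$$
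For $\lambda=(1,\dots,1)$ we have $\mathcal M(\lambda)\subset\mathcal A_d$ and $n(\varepsilon)=\varepsilon^{-k}$, and the complexity in Theorem 1 is $\varepsilon^{-k}+D_1(\varepsilon)$. This accounts for $D_1$, and also for $D_2$ if $d<8\Lambda$.

Assume $d\ge8\Lambda$. Take $\varepsilon,\gamma,\nu,\Gamma$ from Lemma 6 with this $\lambda$, and set
$$m=\Big\lfloor\min\Big\{\varepsilon^{-2},\ \Big(\frac d{8\Lambda}\Big)^{\frac k{k+2}}\Big\}\Big\rfloor,\qquad\eta=m^{-1/k},\qquad q=\lceil3\Lambda/\eta^2\rceil.$$
Then $m\ge1$ and $mq\le4\Lambda m^{(k+2)/k}\le d/2\le d-\nu$.

There are unit vectors $v_c\in\mathbb R^q$, for $c\in\Gamma$, with $|v_c^\top v_{c'}|\le\eta$ whenever $c\ne c'$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $4^\Lambda e^{-q\eta^2/2}<1$. In $\mathbb R^\nu\oplus(\mathbb R^m\otimes\mathbb R^q)\subset\mathbb R^d$, let
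$$Z=\big\{(c,\ \tfrac12e_j\otimes v_c):\ c\in\Gamma,\ 1\le j\le m\big\}\subset\mathcal X.$$
Given signs $\sigma_{c,j}$, define, ignoring any unused coordinates,
$$w_c=\gamma\sum_{j=1}^m\sigma_{c,j}\,e_j\otimes v_c,\qquad\|(u,z)\|=\max\Big\{\|u\|_2,\ \max_{c\in\Gamma}|w_c^\top z|\Big\}.$$
This norm is in $\mathcal A_d$ because $\|w_c\|_2=\gamma\sqrt m\le1$.

The value of $w_{c'}$ at the point indexed by $(c,j)$ is $\frac\gamma2\sigma_{c',j}v_{c'}^\top v_c$. So two points above the same node are at distance $\gamma$ if their signs differ, and at distance at most $\gamma\eta$ otherwise. Points above different nodes are at least $\gamma$ apart. The dimension condition holds in each range of scales:

- For $\varepsilon\le r\le1$, lift the partition of Lemma 6. Each $w_c$ varies by at most $\gamma$ on $Z$.
- For $\eta\varepsilon\le r<\varepsilon$, group by node and sign. This gives at most $2\varepsilon^{-k}\le(2/r)^k$ parts.
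- For $r<\eta\varepsilon$, use singletons. There are $m|\Gamma|\le(\eta\varepsilon)^{-k}\le r^{-k}$ of them.

Hence $Z$ is $\gamma$-shattered. Its size is at least $\min\{D_2(\varepsilon),T\}/(16\Lambda)$, and Lemma 3 completes the proof. ∎

## 6 Conclusions and future work

The spectral bound of [11] can be attained without knowing the metric, on arbitrary sequences and in any ambient dimension. The data-dependent bound behind it cannot. Adapting to both the metric and the intrinsic dimension costs up to two dimensions, and Theorems 1 and 2 give the cost in all intermediate regimes.

Our learner enumerates exponentially many experts, and we have not optimized the logarithmic factors. It would be useful to identify conditions under which an efficient learner attains these rates. Another direction is to treat instances from a non-Euclidean ball, where the two extra dimensions may be replaced by a different exponent.

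## A Proofs from Section 3

We use two facts about exponential weights [5, Chapters 2 and 3].

- With $K$ actions and losses in an interval of length $B$, the regret of the mixture is at most $B\sqrt{(T/2)\ln K}$.
- For the square loss on $[0,1]$, the weighted average with learning rate $1/2$ and prior $\pi$ has regret at most $2\ln(1/\pi_i)$ against forecaster $i$.

*Proof of Lemma 2.* Let $J=\lfloor\log_2T\rfloor$ and $\varepsilon_j=2^{-j}$. Write $g_t$ for the prediction of an expert $g$, and $|g|$ for the length of its string.

We define a forecaster for each choice of $0\le a\le b\le J$, integers $h_{a+1},\dots,h_b\in[1,T]$, and an expert $g$ with $|g|\le T$. At each level $a<j\le b$, it runs exponential weights over pairs $(g',g'')$ of experts of length at most $h_j$. Such a pair proposes $g'_t-g''_t$, clipped to $[-3\varepsilon_j,3\varepsilon_j]$. Let $q_{j,t}$ be the weighted mean proposal and let $p_t=g_t+\sum_jq_{j,t}$. The forecaster predicts $p_t$ clipped to $[0,1]$, and charges a proposal $v$ the loss $2(p_t-y_t)v$. Since $|p_t-y_t|\le4$, level $j$ has regret $O(\varepsilon_j\sqrt{Th_j})$.

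The learner averages these forecasters under the square loss, with prior proportional to $4^{-|g|}$. There are at most $(J+1)^2T^J$ choices of the other parameters, so this costs $O(|g|+\Lambda^2)$.

If $D(1)>T$, then $\Phi_T(D)=\Psi_T(D)=T$ and the claims are trivial. Otherwise, let $a$ be the largest $j\le J$ with $D(\varepsilon_j)\le\varepsilon_j^2T$, and let $b\ge a$ be the largest $j\le J$ with $D(\varepsilon_j)\le T$. Let $g^j$ be the first shortest expert with accuracy $\varepsilon_j$. Consider the forecaster with $g=g^a$ and $h_j=\lceil D(\varepsilon_j)\rceil$. The pair $(g^j,g^{j-1})$ is available at level $j$ and is never clipped. By convexity,
$$(p_t-y_t)^2-(g^b_t-y_t)^2\le\sum_{j=a+1}^b2(p_t-y_t)\big(q_{j,t}-(g_t^j-g_t^{j-1})\big).$$
Summing over $t$ gives
$$R_T(f)=O\Big(\Lambda^2+D(\varepsilon_a)+\sum_{j=a+1}^b\varepsilon_j\sqrt{TD(\varepsilon_j)}+\varepsilon_bT\Big).$$
By the choice of $a$ and $b$, the term $D(\varepsilon_a)$ and each summand equal the minimum in the definition of $\Phi_T(D)$ at their scale. If $b<J$, the same is true of $\varepsilon_{b+1}T$. If $b=J$, then $\varepsilon_bT\le2$. Since $\Phi_T(D)\ge1$, the first claim follows.

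For i.i.d. data, use the forecaster with $b=a$, which follows $g^a$. Conditionally on all the instances, $g^a$ is fixed and its expected regret is $\sum_t(g^a_t-f(x_t))^2\le\varepsilon_a^2T$. Hence
$$\mathbb ER_T(f)=O\big(\Lambda^2+D(\varepsilon_a)+\varepsilon_a^2T\big).$$
Here $D(\varepsilon_a)\le\Psi_T(D)$. Maximality of $a$ gives $\varepsilon_a^2T\le4\Psi_T(D)$ if $a<J$, and $\varepsilon_J^2T\le2$. ∎

*Proof of Lemma 3.* Passing to a subset, assume $n=|Z|\le T$. Fix signs $\sigma$ and the corresponding norm. For $h\le\gamma/2$, the function $z\mapsto\frac12+h\sigma_z$ is 1-Lipschitz on $Z$. The function $\min_z(\frac12+h\sigma_z+\|x-z\|)$, clipped to $[0,1]$, extends it to an admissible comparator $f_\sigma$.

For the first bound, show each point at least $\lfloor T/n\rfloor\ge T/(2n)$ times, with independent fair labels in $\{0,1\}$. Any learner has expected loss at least $T/4$. Let $U_z$ be the sum of $2y_t-1$ over the rounds with $x_t=z$, and let $\sigma_z$ be its sign. The loss of $f_\sigma$ is $T/4+h^2T-h\sum_z|U_z|$. Khintchine's inequality gives $\mathbb E|U_z|\ge\sqrt{T/(4n)}$, so the expected regret is at least $h\sqrt{Tn}/2-h^2T$. Take $h=\frac14\min\{\gamma,\sqrt{n/T}\}$.

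For the second bound, draw $\sigma$ uniformly, draw $x_t$ uniformly from $Z$, and let $y_t$ be Bernoulli with mean $f_\sigma(x_t)$, where $h=\frac18\min\{\gamma,\sqrt{n/T}\}$. Flipping one sign changes the law of the past data by Kullback–Leibler divergence at most $18h^2T/n<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So any guess of $\sigma_{x_t}$ is wrong with probability at least $1/4$. Applying this to the guess given by thresholding $\hat y_t$ at $1/2$, we get $\mathbb E(\hat y_t-f_\sigma(x_t))^2\ge h^2/4$. The expected regret is the sum of these terms, which is at least $Th^2/4$. ∎

## B Evaluating the rates

Suppose $D$ is continuous, $D(1)\le T$, and $\varepsilon^2D(\varepsilon)$ is nonincreasing. In the definition of $\Phi_T$, the first two terms are then nonincreasing in $\varepsilon$ and the third is increasing. Hence $\Phi_T(D)=\varepsilon_*T$, where $D(\varepsilon_*)=T$. For $k\ge2$, with the notation of (6), this gives
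$$\Phi_T(\varepsilon^{-k})=T^{1-\frac1k},\qquad\Phi_T(D_2)=\min\big\{d^{\frac1{k+2}}T^{1-\frac1k},\ T^{1-\frac1{k+2}}\big\}.$$
For $D_1$ and any $k\ge1$, the supremum is attained at $\varepsilon=\min\{d,T\}^{-1/(k+2)}$, so
$$\Phi_T(D_1)=\min\big\{d,\ d^{\frac k{2k+4}}\sqrt T,\ T^{1-\frac1{k+2}}\big\}.$$
For $k\ge2$ this is at most $\Phi_T(D_2)$, because $\sqrt{AT}\le A^{1/k}T^{1-1/k}$ for $A\le T$. The complexities of the last two rows of the table are $\varepsilon^{-k}+D_1$ and, within a factor of 2, $D_1+D_2$. This proves the entries for arbitrary sequences.

The i.i.d. entries follow from $\Psi_T(A\varepsilon^{-k})=\min\{T,\ A^{2/(k+2)}T^{k/(k+2)}\}$ and $\Psi_T(d)=\min\{d,T\}$, since $\Psi_T$ commutes with minima of nonincreasing functions.

Finally, let $\lambda_i=i^{-a}$ with $0\le a<1$, and let $d\ge\max\{T,k\}$. Up to constants depending on $a$ and $k$, we have $n(\varepsilon)\asymp\varepsilon^{-k}$, and $\operatorname{tr}_n(\lambda)\asymp n^{1-a}$ for $1\le n\le d$. The complexity in Theorem 1, truncated at $T$, is therefore of order $\min\{T,\ \varepsilon^{-k}+\varepsilon^{-(1-a)k-2}\}$, as stated in the introduction.
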